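\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,enumerate}

\newcommand{\An}{{\rm An}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\poly}{{\rm poly}}

\newtheorem{Postulate}{Postulate}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\title{Causal inference using\\ time-bounded Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithmic Markov condition of Janzing and Sch\"olkopf links the causal graph of $n$ single objects to their Kolmogorov complexities. Its theory rests on the symmetry of information, which is believed to fail when descriptions must be decoded quickly, and a resource-bounded version was left as a challenge. Here we give such a version and determine all conditional independences that it entails.

Without any unproven hypothesis, we show that a recursive, a local and a global Markov condition for time-bounded complexity are equivalent to each other and to the existence of fast independent mechanisms. In the global condition, d-separation is replaced with a new, asymmetric criterion that we call core separation. Under the decision linear assumption of cryptography this criterion is complete: for every graph and all sets of nodes, each independence that it does not predict is violated by some fast mechanisms.

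We also describe what the time bound adds to causal inference. If one-way functions exist, every graph is the unique minimal explanation of suitable strings, so that Markov equivalence disappears. Relative to a random oracle this happens although d-separation remains valid.
\end{abstract}

\tableofcontents

\section{Introduction to causal inference with bounded resources}

Causal relations among single objects show up in the way that knowing one object shortens the description of another. Janzing and Sch\"olkopf \cite{JS} turned this idea into a theory based on Kolmogorov complexity. In their Section~4.2 they observe that no computation can establish the dependences or independences of that theory. Resource-bounded complexity is computable, but it lacks the symmetry on which their proofs rely. They pose the development of a resource-bounded theory as a challenge, and suggest that computation time may reveal more about the causal structure than description length alone. This paper addresses both points.

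\subsection{Algorithmic Markov condition}

Let $G$ be a directed acyclic graph (DAG) whose nodes $1,\dots,n$ carry binary strings $x_1,\dots,x_n$. We regard $n$ as a constant. For a set $S$ of nodes, $x_S$ is the tuple of its strings, and $\An(S)$ is the set of its ancestors, including $S$ itself. The strings at the parents of $j$ form the tuple $pa_j$. Those at its non-descendants, which include the parents but not $j$, form $nd_j$. We write $K$ for prefix complexity and abbreviate $K(x_S|x_R,x_T)$ to $K(S|R,T)$. The sets $S,T,R$ are always disjoint, and logarithms are binary.

A {\it walk} may use arrows in either direction and may repeat nodes and arrows. A {\it collider} is an occurrence of a node in the form $\to v\leftarrow$. The set $R$ {\it d-separates} $T$ and $S$ if there is no walk between them whose inner occurrences of nodes of $R$ are exactly its colliders \cite{GVP,Shachter}.

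According to \cite{JS}, the following three statements are equivalent, and they hold if each $x_j$ is computed from $pa_j$ by one of $n$ independent programs:
\begin{align*}
K(x_1,\dots,x_n)&\approx \textstyle\sum_j K(x_j|pa_j)\,,\\
K(x_j|pa_j)&\approx K(x_j|nd_j) &&\hbox{for all } j\,,\\
K(S|R)&\approx K(S|R,T) &&\hbox{whenever $R$ d-separates $T$ and $S$}\,.
\end{align*}
Here $\approx$ allows logarithmic errors. The difference $K(S|R)-K(S|R,T)$ is the information that $T$ provides about $S$, given $R$. We ask when the graph forces the time-bounded analog of this difference to vanish.

\subsection{Looking for the right separation criterion}
\label{Subsec:Example}

Consider the chain
\begin{equation}\label{chain}
1\to 2\to 3\to 4\,.
\end{equation}
Let $x_1$ be a secret key and $x_2$ the corresponding public key. Let $x_3$ consist of a copy of $x_2$ and a random text, and let $x_4$ be the encryption of that text. The set $\{2,4\}$ d-separates $1$ and $3$. Nevertheless, a fast decoder that is given $x_2,x_4$ recovers $x_3$ with $x_1$ and fails without it. Hence d-separation cannot be the right criterion.

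Two independences survive in this graph, whatever the fast mechanisms are. First, $x_3$ does not help to describe $x_1$, given $x_2,x_4$, because a decoder that knows $x_2$ can generate its own substitute for $(x_3,x_4)$. Second, $x_1$ does not help to describe $x_3$, given only $x_2$, because no description of $x_3$ does better than running its mechanism again. The first argument regenerates a part of what is given, and the second a part of what is to be described. Our main result (Theorems~\ref{equiv} and \ref{complete}) says that a combination of these two arguments accounts for {\it every} valid independence in every DAG.

Fig.~\ref{table} compares the two theories. Section~\ref{Sec:Markov} contains the unconditional part, and Section~\ref{Sec:Complete} proves completeness. Section~\ref{Sec:Rules} derives inference rules and examines the role of the cryptographic assumptions.

\begin{figure}[ht]
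\centering
\begin{tabular}{lcc}
 & {\bf unbounded} \cite{JS} & {\bf time-bounded}\\[2mm]
I. $K(x_1,\dots,x_n)$ equals & $\sum_j K(x_j|pa_j)$ & $\sum_j K^t(x_j|pa_j)$\\[1mm]
II. $K(x_j|nd_j)$ equals & $K(x_j|pa_j)$ & $K^t(x_j|pa_j)$\\[1mm]
III. graphical criterion & d-separation & core separation\\[1mm]
symmetric in $S$ and $T$ & yes & no\\[1mm]
mechanisms & independent & independent and fast\\[1mm]
what can be identified & equivalence class & the DAG (Theorem~\ref{ident})\\[1mm]
refutable by computation & no & yes
\end{tabular}
\caption{\label{table}{\small The algorithmic Markov condition without and with a time bound.}}
\end{figure}

\subsection{Earlier approaches}

Steudel, Janzing and Sch\"olkopf \cite{SJS} extended the Markov condition to submodular information measures. Their theory retains d-separation, so it cannot cover the example above. Janzing \cite{Occam} gave a model in which the conditional of the cause, given the effect, is NP-hard to compute. Failures of the laws of information for bounded observers are also discussed in \cite{Xu,Finzi}.

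The closest results come from complexity theory. Longpr\'e and Watanabe \cite{LW} related time-bounded symmetry of information to the inversion of functions. Hirahara, Ilango, Lu, Nanashima and Oliveira \cite{HILNO} proved that it holds on average exactly when there are no one-way functions. Theorem~\ref{complete}(a), Theorem~\ref{ident} and Lemma~\ref{collapse} transfer their arguments to DAGs. It is also well known that the outputs of two communicating parties can look dependent to a bounded observer of the transcript. Haitner et al.\ \cite{HNOSS} relate this to key agreement, and Ball, Liu, Mazor and Pass \cite{BLMP} characterize key agreement by an interactive version of time-bounded complexity. These works concern two strings or two parties. They do not ask which independences a causal graph preserves. Asymmetric separation criteria have appeared for stochastic processes \cite{Didelez}, where the asymmetry comes from the order of time.

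\section{Markov condition for fast mechanisms}
\label{Sec:Markov}

\subsection{Time-bounded complexity}

Fix a universal machine $U$ that reads its program from a one-way tape and simulates other machines with polynomial overhead. Tuples are encoded so that their components can be read off efficiently. We use the version of time-bounded complexity that adds up the weights of all fast programs \cite{ILevin}.

\begin{Definition}[time-bounded complexity]${}$\\
Let $Q^t(x|y)$ be the probability that $U$, with input $y$ and fair coin flips on its program tape, halts within $t$ steps with output $x$. Set
\[
K^t(x|y):=-\log Q^t(x|y)\,.
\]
\end{Definition}

This quantity is computable and does not increase with $t$. A program of length $\ell$ that produces $x$ from $y$ in time $t$ shows $K^t(x|y)\le \ell$. Up to $O(\log t)$ and a polynomial change of $t$, our $K^t$ equals the probabilistic complexity ${\rm pK}^t$ \cite{LOZ}. Under a standard derandomization hypothesis, the latter equals the length of the shortest fast program in the same sense \cite{GKLO}. We will not use these two facts.

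We need two coding properties. A {\it semimeasure} is a non-negative function with sum at most $1$. If a program of length $\ell$ approximates semimeasures $\mu(\cdot|y)$ from below, the coding theorem \cite{LV} gives
\begin{equation}\label{coding}
K(x|y)\le -\log\mu(x|y)+O(\ell)\,.
\end{equation}
Taking $\mu=\lim_t Q^t$ shows $K\le K^t+O(1)$. Next, suppose that a randomized algorithm with a description of length $\ell$ outputs $x$ on input $y$ within $\tau$ steps with probability $\mu(x|y)$. The program tape may contain this description, followed by the coins of the algorithm. Hence
\begin{equation}\label{fastcoding}
K^{\poly(\tau+\ell)}(x|y)\le-\log\mu(x|y)+O(\ell)\,.
\end{equation}

From now on $t\ge2$, $\Delta\ge 0$, and all $x_j$ have length at most $t$.

\begin{Postulate}[time-bounded causal Markov condition]${}$\\ \label{Markov}
If $G$ is the causal structure of $x_1,\dots,x_n$ and its mechanisms take at most $t$ steps, then
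\begin{equation}\label{rec}
\sum_{j=1}^n K^t(x_j|pa_j)\le K(x_1,\dots,x_n)+\Delta
\end{equation}
for a small tolerance $\Delta$. We then say that the strings are $(t,\Delta)$-Markovian with respect to $G$.
\end{Postulate}

Thus no joint description, however slow, is much shorter than the fast one that follows the arrows. Subsection~\ref{Subsec:Dec} explains how to bound the time on the right hand side, too.

\subsection{Core separation}

The first definition singles out the part of $S$ that cannot be obtained by running mechanisms again. The second describes how far the help of $T$ can travel.

\begin{Definition}[core]${}$\\
A {\em hidden path} to $s\in S$ is a directed path, possibly of length zero, that ends in $s$ and has no other node in $R\cup S$. The {\em core} of $S$ (relative to $R$ and $T$) is the smallest set $C\subseteq S$ with the following property: if a hidden path to $s$ starts in $\An(R\cup T\cup C)$, then $s\in C$.
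\end{Definition}

One finds the core by starting with the empty set and adding nodes as long as the rule requires it.

\begin{Definition}[core separation]${}$\\
A walk that starts in $T$ is {\em open} if
\begin{enumerate}
\item every step that arrives at a node of $R$ follows the direction of its arrow, and
\item every collider belongs to $R$.
\end{enumerate}
We say that $R$ {\em core-separates $T$ from $S$} if no open walk ends in the core of $S$.
\end{Definition}

In contrast to d-separation, a node of $R$ does not block a walk that passes through it in the causal direction. The criterion can be checked by graph search in polynomial time. It implies d-separation. Indeed, a shortest d-connecting walk from $T$ to $S$ is open. Its last collider-free piece ends with a hidden path that starts in $\An(R\cup T)$, so its end point is in the core.

In the chain (\ref{chain}), the set $\{2,4\}$ core-separates $3$ from $1$, but not $1$ from $3$. The smaller set $\{2\}$ does core-separate $1$ from $3$, since the core is then empty. The dependence on $S$ is also unusual. Consider
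\[
v\to r\to s_1\leftarrow a\to s_2\leftarrow a'\to r'
\]
with $T=\{v\}$ and $R=\{r,r'\}$. Open walks reach only $v$, $r$ and $s_1$. Core separation holds for $S=\{s_1\}$ and for $S=\{s_2\}$. It fails for $S=\{s_1,s_2\}$, because $s_2$ draws $s_1$ into the core. It holds again for $S=\{s_1,s_2,a\}$, whose core is $\{s_2,a\}$. Statements about sets therefore cannot be reduced to statements about single nodes.

\begin{Lemma}[nodes that can be regenerated]${}$\\ \label{regen}
Let $C$ be the core of $S$.
\begin{enumerate}[{\em (a)}]
\item There is a set $F\supseteq S\setminus C$, disjoint from $\An(R\cup T\cup C)$, all of whose parents lie in $F\cup R\cup C$.
\item If $R$ core-separates $T$ from $S$, there are a subset $R_0\subseteq R$ and a set $D$, disjoint from $\An(C\cup R_0)$, such that $D\cup R_0$ contains $R$, $T$ and all parents of $D$.
\end{enumerate}
\end{Lemma}

\noindent
Proof: (a) Let $F$ consist of the starting points of hidden paths to nodes of $S\setminus C$. It contains $S\setminus C$, and it avoids $\An(R\cup T\cup C)$ by the definition of the core. A parent of $F$ outside $R\cup S$ extends a hidden path and thus lies in $F$. Every other parent lies in $R$, in $C$, or in $S\setminus C\subseteq F$.

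(b) Let $O\supseteq T$ be the set of end points of open walks, and put
\[
D:=O\cap\An(R\cup T)\,,\qquad R_0:=R\setminus O\,.
\]
Then $R\cup T\subseteq D\cup R_0$. Appending a step along an arrow keeps a walk open, so $O$ contains all its descendants. Since $O$ avoids $C\cup R_0$, it also avoids $\An(C\cup R_0)$.

It remains to consider a parent $u\notin R$ of a node $v\in D$. Take a shortest directed path from $v$ to $R\cup T$, possibly of length zero. Its end point $e$ lies in $O$. Choose an open walk to $e$, namely the trivial one if $e\in T$. Continue it backwards along the path to $v$, and then to $u$. None of the new steps arrives in $R$. The only possible new collider is $e$, and this occurs only if $e\in R$. Hence $u\in O$, and therefore $u\in D$. $\Box$

\subsection{Equivalence of Markov conditions}

\begin{Theorem}[equivalence of time-bounded Markov conditions]${}$\\ \label{equiv}
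There is a constant $\gamma$, depending only on $n$ and $U$, such that the following holds for all strings $x_1,\dots,x_n$ and every DAG $G$. If one of the conditions below holds with parameters $(t,\Delta)$, then all of them hold with parameters $(\poly(t),O(\Delta+\log t))$.
\begin{enumerate}[{\em I.}]
\item {\bf Recursive form:} ineq.~(\ref{rec}) holds.
\item {\bf Local Markov condition:} for every $j$,
\[
K^t(x_j|pa_j)\le K(x_j|nd_j)+\Delta\,.
\]
\item {\bf Global Markov condition:} for all $S,T,R$,
\begin{enumerate}[{\em (a)}]
\item if the core of $S$ is empty, then
\[
K^t(S|R)\le K(S|R,T)+\Delta\,;
\]
\item if $R$ core-separates $T$ from $S$, then for all $\tau\ge t$,
\[
K^{\tau^\gamma}(S|R)\le K^\tau(S|R,T)+\Delta+\gamma\log\tau\,.
\]
\end{enumerate}
\end{enumerate}
\end{Theorem}

Statement III(b) says that whatever a decoder gains from $T$ can be made up for by polynomially more time. Both of its sides may be far larger than the unbounded complexities. The proof therefore has to convert one decoder into another, and cannot pass through $K(S|R)$. We use a test of expectation at most one, as in Levin's conservation inequalities \cite{Levin}.

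\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{equiv}: I $\Rightarrow$ III: Generate random strings along $G$ as follows. At each node, run $U$ for $t$ steps on the parent strings with a fresh random program, and take the empty string if it does not halt. Call the resulting distribution $P$. For the given tuple $x=(x_1,\dots,x_n)$, condition I yields
\[
-\log P(x)\le\sum_jK^t(x_j|pa_j)\le K(x)+\Delta\,.
\]
Let $\tau\ge t$. Suppose that $\xi\ge0$ has $P$-expectation at most $1$ and is approximated from below by a program of length $O(\log\tau)$. Applying (\ref{coding}) to the semimeasure $P\xi$, we obtain
\begin{equation}\label{test}
\log\xi(x)\le\Delta+O(\log\tau)\,.
\end{equation}
The quotients $\xi$ below are set to zero wherever $P$ or the numerator vanishes.

Denote values of $x_C$, $x_{S\setminus C}$, $x_R$, $x_T$ by $u,w,r,y$, respectively. Given $r$ and $u$, we can run the nodes of the set $F$ from Lemma~\ref{regen}(a) with fresh programs. Let $\alpha(w|r,u)$ be the probability that this produces $w$. Under $P$, the programs at $F$ are independent of $(r,y,u)$, and so
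\begin{equation}\label{alpha}
P(w|r,y,u)=\alpha(w|r,u)\,.
\end{equation}

If the core is empty, take $\xi:=2^{-K(w|r,y)}/\alpha(w|r)$. Its expectation is at most $1$ by (\ref{alpha}) and Kraft's inequality. Ineq.~(\ref{test}) with $\tau=t$ gives
\[
-\log\alpha(x_S|x_R)\le K(S|R,T)+\Delta+O(\log t)\,.
\]
Since $\alpha$ can be sampled in time $\poly(t)$, III(a) follows from (\ref{fastcoding}).

Now assume core separation. Take $D$ and $R_0$ from Lemma~\ref{regen}(b), and let $r_0$ denote the part of $r$ at $R_0$. Given $r_0$, we can run the nodes of $D$ with fresh programs. Let $\beta(r,y|r_0)$ be the probability that this produces $(r,y)$. The programs at $D$ are independent of $(r_0,u)$. Together with (\ref{alpha}), this shows
\begin{equation}\label{factor}
P(u,w,r,y)=P(r_0,u)\,\beta(r,y|r_0)\,\alpha(w|r,u)\,.
\end{equation}
Consider the following algorithm with input $r$. It draws a substitute $(r',y')$ from $\beta(\cdot|r_0)$, and runs $U$ on it for $\tau$ steps with a random program. If the output has the form $(u,w')$, it discards $w'$, draws $w$ from $\alpha(\cdot|r,u)$, and returns $(u,w)$. It returns a given pair with probability $\sigma(u|r_0)\,\alpha(w|r,u)$, where
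\[
\sigma(u|r_0):=\sum_{r',y',w'}\beta(r',y'|r_0)\,Q^\tau(u,w'|r',y')\,.
\]
Put
\[
\xi:=\frac{Q^\tau(u,w|r,y)}{\sigma(u|r_0)\,\alpha(w|r,u)}\,.
\]
By (\ref{factor}), the denominator is positive wherever $P$ and the numerator are, and the expectation of $\xi$ is at most
\[
\sum_{r_0,u:\ \sigma(u|r_0)>0}\frac{P(r_0,u)}{\sigma(u|r_0)}\sum_{r,y,w}\beta(r,y|r_0)\,Q^\tau(u,w|r,y)\le1\,.
\]
By (\ref{test}), the algorithm therefore maps $x_R$ to $x_S$ with probability at least
\[
2^{-K^\tau(S|R,T)-\Delta-O(\log\tau)}\,.
\]
It runs in time $\poly(\tau)$ and is specified by $O(\log\tau)$ bits. Hence (\ref{fastcoding}) gives III(b).

III $\Rightarrow$ II: Let $S=\{j\}$, let $R$ be the parents of $j$, and let $T$ be its other non-descendants. The only hidden path to $j$ has length zero, and $j\notin\An(R\cup T)$. Thus the core is empty and III(a) applies.

II $\Rightarrow$ I: Number the nodes so that parents precede their children. Then $K(x_j|nd_j)\le K(x_j|x_1,\dots,x_{j-1})+O(1)$. Summing II over $j$ and using the chain rule for unbounded complexity gives (\ref{rec}) with tolerance $n\Delta+O(\log t)$. $\Box$

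\vspace{0.3cm}
Postulate~\ref{Markov} is justified by the following model, which adds a time bound to the algorithmic model of causality in \cite{JS}.

\begin{Postulate}[fast independent mechanisms]${}$\\ \label{model}
Every $x_j$ is computed by $U$ from $pa_j$ within $t$ steps, using a program $q_j$ of length at most $t$ that need not be read to its end. The programs are jointly incompressible:
\[
K(q_1,\dots,q_n)\ge\sum_j|q_j|-\Delta\,.
\]
\end{Postulate}

Without time bounds, independent programs can always be replaced with their compressed versions. Here incompressibility has additional content: the programs may not contain the results of long computations that were done in advance.

\begin{Theorem}[the model is equivalent to the Markov condition]${}$\\ \label{modelequiv}
If one of Postulates~\ref{Markov} and \ref{model} holds with parameters $(t,\Delta)$, the other holds with $(t,\Delta+O(\log t))$.
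\end{Theorem}

\noindent
Proof: Put $k:=\sum_jK^t(x_j|pa_j)$. Let $q=(q_1,\dots,q_n)$ be as in Postulate~\ref{model}, with total length $\ell$. At most $2^{\ell-k}$ tuples of programs with the same lengths produce $x$ in time $t$. They can be listed from $x$, $t$ and the lengths. Hence
\[
\ell-\Delta\le K(q)\le K(x)+\ell-k+O(\log t)\,,
\]
which is (\ref{rec}). Conversely, exactly $2^{nt-k}$ tuples of programs of length $t$ produce $x$. One of them satisfies $K(q|x)\ge nt-k$. Since $q$ determines $x$, the chain rule and (\ref{rec}) give
\[
K(q)\ge K(x)+K(q|x)-O(\log t)\ge nt-\Delta-O(\log t)\,.\qquad\Box
\]

\section{Completeness of core separation}
\label{Sec:Complete}

\subsection{Efficient models and cryptographic assumptions}

To refute an independence we need a family of strings of growing length. We index it by a parameter $\lambda$. An algorithm is {\it efficient} if it is randomized, receives $\lambda$, and runs in time $\poly(\lambda)$. A quantity is {\it negligible} if it decays faster than every inverse polynomial. An event holds {\it with high probability} if its probability tends to $1$.

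\begin{Definition}[efficient model]${}$\\
An efficient model on $G$ consists of $n$ efficient algorithms with independent coins, the $j$th of which generates $x_j$ from $pa_j$.
\end{Definition}

With high probability, the strings of an efficient model are $(\poly(\lambda),O(\log\lambda))$-Markovian. To see this, let $P$ be their distribution. By (\ref{fastcoding}), the left hand side of (\ref{rec}) is at most $-\log P(x)+O(\log\lambda)$. By Kraft's inequality, $K(x)<-\log P(x)-\log\lambda$ has probability at most $1/\lambda$.

A polynomial-time function $f$ is {\it one-way} if every efficient algorithm finds a preimage of $f(z)$, for uniform $z\in\{0,1\}^\lambda$, with only negligible probability.

Our second assumption concerns a sequence of groups of prime order $p=p(\lambda)\ge 2^\lambda$, each with a generator $g$ and a non-degenerate bilinear map $(g^a,g^b)\mapsto h^{ab}$ into another group. Elements have unique, recognizable encodings. The parameters and operations are computable in time $\poly(\lambda)$, so that different mechanisms can use the same group without communicating. The {\it decision linear assumption} \cite{BBS} states, for some such sequence, that efficient algorithms distinguish
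\[
(g^a,\,g^b,\,g^{ac},\,g^{bd},\,g^{c+d})\,,
\]
with uniform exponents, from five uniform group elements with only negligible advantage.

For a matrix $A$ over $\F_p$, let $[A]$ be the matrix with entries $g^{A_{ij}}$. From $[A]$ and $M$ one computes $[AM]$ and $[MA]$. The bilinear map allows anyone to check an equation such as $AM=A'$ from $[A],[M],[A']$ alone. We use two known consequences of the assumption.
\begin{enumerate}[(L1)]
\item There is a public-key encryption scheme with error-free decryption in which, given the public key, encryptions of chosen strings of equal length are indistinguishable \cite{BBS}. We include the public key in the secret key.
\item If $A$ is a uniformly random invertible $5\times5$ matrix and $A'$ a uniformly random $5\times 5$ matrix of rank $2$, then $[A]$ and $[A']$ are indistinguishable \cite{NS}.
\end{enumerate}

\begin{Theorem}[completeness]${}$\\ \label{complete}
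Let $S,T,R$ be disjoint sets of nodes of an arbitrary DAG $G$.
\begin{enumerate}[{\em (a)}]
\item Assume that one-way functions exist. If the core of $S$ is not empty, there is an efficient model on $G$ such that, for every constant $c$, with high probability
\[
K^{\lambda^c}(S|R)\ge K(S|R,T)+c\log\lambda\,.
\]
\item Assume the decision linear assumption. If $R$ does not core-separate $T$ from $S$, there are an efficient model on $G$ and a polynomial $t$ such that, for every constant $c$, with high probability
\[
K^{\lambda^c}(S|R)\ge K^{t(\lambda)}(S|R,T)+c\log\lambda\,.
\]
\end{enumerate}
\end{Theorem}

Hence neither part of the global Markov condition extends to any further triple in any graph. Some assumption is unavoidable: by Lemma~\ref{collapse} below, both parts fail if there are no one-way functions.

Our lower bounds concern exponentially small probabilities, while the assumptions only speak of negligible ones. The following lemma connects the two.

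\begin{Lemma}[hard supports]${}$\\ \label{support}
Let $X,Z$ be random strings depending on $\lambda$, and let $Y$ be a function of $Z$. Suppose that every efficient algorithm with input $Y$ has only a negligible probability of finding a value $x$ with $P(X=x|Z)>0$. Then, for every constant $c$, with high probability
\[
K^{\lambda^c}(X|Y)\ge-\log P(X|Z)+c\log\lambda\,.
\]
\end{Lemma}

\noindent
Proof: The expectation of $Q^{\lambda^c}(X|Y)/P(X|Z)$ is the probability that $U$, run on $Y$ with a random program for $\lambda^c$ steps, outputs such a value. It is therefore negligible. By Markov's inequality, the quotient is at most $\lambda^{-c}$ with high probability. $\Box$

\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{complete}(a): Let $s$ be the first node added to the core. Some node $a$ has a hidden path to $s$ and a directed path to $R\cup T$. Let $a$ draw $z\in\{0,1\}^\lambda$. Copy $z$ along the first path and $f(z)$ along the second, where $f$ is one-way, and store nothing else. Then $x_R$ is computed from $f(z)$. Every value of $x_S$ that is possible given $Z:=(x_R,x_T)$ contains a preimage of $f(z)$. Thus Lemma~\ref{support} applies with $X=x_S$ and $Y=x_R$. Finally, $K(S|R,T)\le-\log P(x_S|Z)+O(\log\lambda)$ by (\ref{coding}). $\Box$

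\subsection{Constructing the dependences}

In part (b), the decoder that knows $T$ must be fast as well. We will make $x_S$ uniformly distributed on a set of solutions of some matrix equations. With $T$ one can sample from this set, and without $T$ one cannot find a single solution. The last equation, which can be solved with either of two secrets, and the switch to low rank in the analysis follow the idea of dual-mode proofs \cite{GOS}.

\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{complete}(b): Fix an open walk that ends in a node $s_1$ of the core. The string at each node will be a list of fields, one for each role that the node plays below. A node without any role carries the empty string. Every field is computed from the parents' fields and the node's own coins.\footnote{Uniform matrices are drawn by rejection sampling, which is cut off after polynomially many trials. We condition on the event that all draws succeed. It fails with negligible probability, and given this event the draws are exactly uniform and independent.}

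\vspace{0.2cm}
\noindent
{\bf Step 1: a chain of keys along the walk.} Cut the walk at its colliders into $m$ pieces. The $i$th piece has the form
\[
\cdot\leftarrow\cdots\leftarrow b_i\to\cdots\to\cdot\,.
\]
It consists of a left and a right leg, both directed away from $b_i$. A leg that ends in a collider has positive length. The nodes on a left leg, other than a collider at its end, lie outside $R$, since the walk either starts there or reaches them against an arrow.

For $i<m$, let $b_i$ draw a key pair $(sk_i,pk_i)$ according to (L1). Let $b_m$ draw a uniform invertible $5\times5$ matrix $B$, and put $sk_m:=B$ and $pk_m:=[B]$. Copy $sk_i$ along the left leg and $pk_i$ along the right leg, omitting the colliders. The collider between pieces $i$ and $i+1$ stores an encryption of $sk_{i+1}$ under $pk_i$.

As a result, $T$ holds $sk_1$ and $s_1$ holds $[B]$. The nodes of $R$ hold all ciphertexts, possibly some public keys, and no secret key. By successive decryption, all fields of this step can be recovered from $(x_R,x_T)$.

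\vspace{0.2cm}
\noindent
{\bf Step 2: a chain of matrices through the core.} Trace back why $s_1$ was added to the core. This gives nodes $s_1,\dots,s_k\in S$, a node $s_{k+1}\in R\cup T$, and nodes $a_1,\dots,a_k$, such that each $a_i$ has a hidden path to $s_i$ and a directed path to $s_{i+1}$. Call the latter the $i$th {\it public path}. By stopping at the first node of $R\cup T$ on a public path, we may assume that the first $k-1$ public paths avoid $R\cup T$.

Let $a_i$ draw a uniform invertible $5\times5$ matrix $A_i$. Copy $A_i$ along the hidden path, except that $s_i$ uses it without storing it. In particular, $A_i$ is stored nowhere if $a_i=s_i$. Store $[A_i]$ at $s_i$ and at all nodes of the $i$th public path. For $i<k$, the node $s_{i+1}$ has access to $A_{i+1}$ and $[A_i]$, and it stores
\[
[M_i]\,,\qquad M_i:=A_{i+1}^{-1}A_i\,.
\]
Finally, $s_1$ draws a uniform $5\times5$ matrix $W$. Using $A_1$ and $[B]$, it stores
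\[
[W]\hbox{ and }[V]\,,\qquad V:=A_1^{-1}({\bf 1}-BW)\,.
\]
This completes the model. The string $x_S$ contains, in the exponent, a solution of
\begin{equation}\label{system}
A_i=A_{i+1}M_i\quad(i<k)\,,\qquad A_1V+BW={\bf 1}\,,
\end{equation}
where we regard $A_k$ and $B$ as given and the other matrices as unknowns.

Let $Z$ consist of $A_k$ and all fields of Step~1. The only field of Step~2 that can occur in $R$ is $[A_k]$, so $x_R$ is a function of $Z$. Given $Z$, the matrices $A_1,\dots,A_{k-1},W$ are uniform and independent. They correspond bijectively to $M_1,\dots,M_{k-1},V$, where the $M_i$ range over invertible matrices and $V$ over all matrices. They also correspond bijectively to the possible values of $x_S$. Hence
\[
P(x_S|Z)=1/N\,,\qquad N:=|{\rm GL}_5(\F_p)|^{k-1}\,p^{25}\,.
\]

\vspace{0.2cm}
\noindent
{\bf Step 3: describing $S$ with $T$.} Given $(x_R,x_T)$, recover the fields of Step~1, including $B$, and read $[A_k]$ at $s_{k+1}$. Draw $M_1,\dots,M_{k-1}$ and $V$ uniformly from their ranges. Compute $[A_i]=[A_{i+1}M_i]$ for $i=k-1,\dots,1$, and then $[W]=[B^{-1}({\bf 1}-A_1V)]$. This determines all fields in $S$, and it produces the actual $x_S$ with probability at least $1/(2N)$. By (\ref{fastcoding}), there is a polynomial $t$ with
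\begin{equation}\label{upper}
K^{t(\lambda)}(S|R,T)\le\log N+O(\log\lambda)\,.
\end{equation}

\vspace{0.2cm}
\noindent
{\bf Step 4: describing $S$ without $T$.} Suppose that an efficient algorithm with input $x_R$ outputs a solution of (\ref{system}), in the exponent, with probability $\epsilon$. Its success can be checked from $[A_k]$ and $[B]$ with the bilinear map. We modify the experiment in a constant number of stages.

For $i=1,\dots,m-1$ in turn, replace the encryption of $sk_{i+1}$ under $pk_i$ with an encryption of zeros. At the $i$th stage, $sk_i$ is needed neither to generate $x_R$ nor to check success. By (L1), each stage therefore changes the success probability negligibly.

The experiment now uses $A_k$ and $B$ only through $[A_k]$ and $[B]$. By (L2), we may replace first one and then the other with a random matrix of rank $2$, again with a negligible change. A solution of (\ref{system}) would now satisfy
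\[
{\bf 1}=A_kM_{k-1}\cdots M_1V+BW\,.
\]
The left hand side has rank $5$ and the right hand side has rank at most $4$. So the success probability has become zero, and $\epsilon$ is negligible.

Every value of $x_S$ that is possible given $Z$ contains a solution of (\ref{system}). Lemma~\ref{support} thus yields $K^{\lambda^c}(S|R)\ge\log N+c\log\lambda$ with high probability. Since this holds for arbitrarily large $c$, comparison with (\ref{upper}) proves the claim. $\Box$

\section{Inference rules from computation time}
\label{Sec:Rules}

\subsection{Distinguishing Markov equivalent graphs}

DAGs with the same d-separations satisfy the unbounded Markov condition for the same strings. With a time bound, the rule ``choose a minimal DAG that satisfies Postulate~\ref{Markov}'' can determine every arrow.

\begin{Theorem}[every DAG can be identified]${}$\\ \label{ident}
Assume that one-way functions exist. For every DAG $G$ there is an efficient model with the following property. For every sufficiently large constant $c$, with high probability, its strings are $(\lambda^c,c\log\lambda)$-Markovian with respect to exactly those DAGs on $\{1,\dots,n\}$ that contain all arrows of $G$.
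\end{Theorem}

\noindent
Proof: Let $f$ be one-way. For each arrow $u\to v$ of $G$, store an independent uniform $z_{uv}\in\{0,1\}^\lambda$ at $u$ and $f(z_{uv})$ at $v$. The strings are Markovian with respect to $G$. They remain so when arrows are added, because a decoder can ignore additional parents.

Let $G'$ lack the arrow $u\to v$, and let $pa'_j$ and $nd'_j$ refer to $G'$. We show that Lemma~\ref{support} applies to $X=x_j$, $Y=pa'_j$, $Z=nd'_j$ for $j=u$ or for $j=v$.

If $v$ is not a descendant of $u$ in $G'$, take $j=u$. Every possible value of $x_u$, given $Z$, contains a preimage of $f(z_{uv})$. An inverter that receives $f(z_{uv})$ can generate $Y$ by drawing the other secrets itself. So such a value is hard to find.

Otherwise take $j=v$. Then $Z$ includes $x_u$, and every possible value of $x_v$ contains $f(z_{uv})$. This string is independent of $Y$. It can be guessed with only negligible probability, since an image of probability $\epsilon$ lets a random guess invert $f$ with probability at least $\epsilon^2$.

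In both cases $K(X|Z)\le-\log P(X|Z)+O(\log\lambda)$ by (\ref{coding}). Hence condition II fails for $G'$ at every polynomial time bound and every tolerance $O(\log\lambda)$. By Theorem~\ref{equiv}, so does condition I. $\Box$

\vspace{0.3cm}
Conversely, without one-way functions the time bound reveals nothing new about efficient models. The next lemma is the conditional coding property of \cite{HILNO}.

\begin{Lemma}[collapse without one-way functions]${}$\\ \label{collapse}
Assume that no function is one-way, even for infinitely many $\lambda$. Then, in every efficient model and for all $S,R$, with high probability
\[
K^{\poly(\lambda)}(S|R)\le K(S|R)+O(\log\lambda)\,.
\]
\end{Lemma}

\noindent
Proof: Under this assumption one can efficiently sample almost uniform preimages of any polynomial-time function, with any inverse polynomial error in total variation \cite{ILuby}. Apply this, with error $1/\lambda$, to the map from the coins of the model to $x_R$. It gives an efficient sampler $\mu$ for $x_S$ such that $\mu(x_S|x_R)<P(x_S|x_R)/2$ has probability at most $2/\lambda$. By Kraft's inequality, $K(S|R)<-\log P(x_S|x_R)-\log\lambda$ has probability at most $1/\lambda$. Now use (\ref{fastcoding}). $\Box$

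\subsection{Mechanisms that are hard to invert but unstructured}

One may suspect that the loss of symmetry of information is already responsible for the loss of d-separation. We show that no relativizing argument can prove this. In this subsection all algorithms, including $U$, may query a PSPACE-complete set and a uniformly random function $H:\{0,1\}^*\to\{0,1\}$. For almost every $H$, one-way functions then exist \cite{IR}. Thus symmetry fails and Theorem~\ref{ident} applies.

\begin{Theorem}[d-separation relative to a random oracle]${}$\\ \label{oracle}
The following holds for almost every $H$. For every efficient model, every polynomial $t$, and all $S,T$ that are d-separated by $R$, there is a constant $c$ such that with high probability
\[
K^{\lambda^c}(S|R)\le K^{t(\lambda)}(S|R,T)+c\log\lambda\,.
\]
\end{Theorem}

We use the independence learner of Barak and Mahmoody \cite{BM}, in the form given in \cite{DLMM}. Consider an efficient protocol between two parties with access to $H$. The {\it view} of a participant consists of its coins, the messages, and its queries to $H$ with their answers. For every $\epsilon>0$ there is a learner that reads the messages and asks $\poly(\lambda/\epsilon)$ queries. With probability at least $1-\epsilon$, its view $E$ has two properties:
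\begin{enumerate}[(i)]
\item given $E$, the joint law of the parties' views is within total variation $\epsilon$ of the product of its marginals;
\item given $E$, each query outside $E$ has been asked by a party with probability at most $\epsilon$.
\end{enumerate}
The learner only computes conditional probabilities of views, which the PSPACE oracle provides. The same oracle allows us to sample a view given $E$, with probabilities correct up to a factor $2$ that we ignore.

\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{oracle}: By the moral graph criterion for d-separation \cite{LDLL}, the set $\An(S\cup T\cup R)\setminus R$ splits into two parts $J_1\supseteq S$ and $J_2\supseteq T$, such that each node of $\An(S\cup T\cup R)$ lies, together with its parents, in $J_1\cup R$ or in $J_2\cup R$. Let one party run the mechanisms of the first kind and another party the remaining ones, and let them announce the strings at $R$. The first view $V_1$ determines $x_S$, and the second view $V_2$ determines $x_T$.

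Put $\epsilon:=1/(\lambda^3t)$. We write $H[V,V',\dots]$ for $H$ overwritten successively with the answers recorded in $V,V',\dots$. On input $x_R$, our sampler computes $E$ and draws $V'$ from the law of $V_2$ given $E$. It then runs $U$ for $t$ steps with a random program, the input $(x_R,x_T(V'))$ and the oracle $H[V']$.

Fix $E$ with properties (i) and (ii). Given $E,V_1,V_2$, the oracle is uniform at all points not queried. At a cost of $\epsilon$ in total variation we may therefore assume that $H=H_0[V_1,V_2]$, where $V_1,V_2,H_0$ are independent and $H_0$ is uniform among the oracles consistent with $E$.

Say that a pair $(V,q)$ {\it hits} if $U$, with program $q$, input $(x_R,x_T(V))$ and oracle $H_0[V_1,V]$, outputs $x_S$ within $t$ steps. Fix $V_1$ and $H_0$, and let $\phi$ be the probability that $(V',q)$ hits, over both $V'$ and $q$.

The number $Q^t(x_S|x_R,x_T)$ is the probability over $q$ that $(V_2,q)$ hits. Its mean over $V_2$ is $\phi$, so it exceeds $\lambda^3\phi$ with probability at most $\lambda^{-3}$. The sampler uses the oracle $H_0[V_1,V_2,V']$. This differs from $H_0[V_1,V']$ only at queries of $V_2$ outside $E$. By (ii), the run of a fixed hitting pair meets such a query with probability at most $t\epsilon$ over $V_2$. Except with probability $2t\epsilon$, the sampler therefore outputs $x_S$ with probability at least $\phi/2$.

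Altogether, except with probability $O(\lambda^{-3})$ over $H$ and the coins of the model, the sampler outputs $x_S$ with probability at least $Q^t(x_S|x_R,x_T)/(2\lambda^3)$. Then (\ref{fastcoding}) gives the inequality. By Markov's inequality and the Borel--Cantelli lemma, for almost every $H$ the exceptional probability over the coins is eventually below $1/\lambda$. There are only countably many models and polynomials, so the theorem follows. $\Box$

\subsection{A decidable form of the Markov condition}
\label{Subsec:Dec}

The only uncomputable term in (\ref{rec}) is the joint complexity, and it can be approximated from above. Every violation of Postulate~\ref{Markov}, for given $t$ and $\Delta$, is therefore detected by a finite computation. Moreover, the independences at a given time scale already follow from a decidable condition.

\begin{Lemma}[decidable Markov condition]${}$\\
There is a constant $\gamma'$ such that the following holds for $\tau\ge t$ and $\theta:=2^{\gamma'\tau}$. If
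\begin{equation}\label{dec}
\sum_jK^t(x_j|pa_j)\le K^\theta(x_1,\dots,x_n)+\Delta\,,
\end{equation}
then statement III(b) holds for this $\tau$, with tolerance $\Delta+O(\log\tau)$. Conversely, (\ref{rec}) implies (\ref{dec}) up to $O(1)$.
\end{Lemma}

\noindent
Proof: The second claim follows from $K\le K^\theta+O(1)$. In the proof of III(b), unbounded complexity entered only when we applied (\ref{coding}) to $P\xi$. The values of $P\xi$ are rational and can be tabulated in time $2^{O(\tau)}$ by trying all programs. The non-zero values are at least $2^{-nt-\tau}$. Hence an algorithm can output each tuple $x$ with probability at least $P(x)\xi(x)/2$ in time $2^{O(\tau)}$. Using (\ref{fastcoding}) instead of (\ref{coding}) gives (\ref{test}) again. $\Box$

\vspace{0.3cm}
If the strings come from an efficient model on {\it some} graph, even one with additional unobserved nodes, then $K^{\poly(\lambda)}(x_1,\dots,x_n)$ and $K(x_1,\dots,x_n)$ differ by $O(\log\lambda)$ with high probability. This follows from (\ref{fastcoding}) and Kraft's inequality as before. In that case all time bounds in Postulate~\ref{Markov} may be taken polynomial.

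\section{Conclusions}

The theory of causal inference from single objects survives a bound on decoding time, but its graphical calculus changes.

\vspace{0.2cm}
\noindent
(1) The recursive, local and global Markov conditions remain equivalent, and they characterize the strings that fast independent mechanisms can produce. This needs no complexity-theoretic hypothesis.

\vspace{0.2cm}
\noindent
(2) Core separation always implies independence. Under the decision linear assumption, no other independence follows from the graph.

\vspace{0.2cm}
\noindent
(3) One-way functions make every DAG identifiable from suitable strings. They do not destroy d-separation by any relativizing argument.

\vspace{0.2cm}
We do not know the weakest assumption under which core separation is complete. We have also not classified the vanishing of the symmetric expression $K^t(S|R)+K^t(T|R)-K^t(S,T|R)$, which under a time bound is a different quantity from the one studied here.

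\end{document}
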